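# Primal–Dual Vertex and Facet Enumeration for Polytopes of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex polytope may be given by its vertices or by its facets, and a basic problem is to compute one list from the other. Bremner, Fukuda and Marzetta showed that a successively polynomial vertex enumeration algorithm for a facet-hereditary family $\Gamma$ yields a successively polynomial facet enumeration algorithm for $\Gamma$. We extend this theorem to polytopes outside $\Gamma$, assuming that $\Gamma$ is closed under projective equivalence and that the given algorithm is correct, however slow, on all polytopes. We define a self-dual *width* $\omega_\Gamma(P)$, which is zero on $\Gamma$. Both enumeration problems can be solved for every polytope $P$ in $N^{\omega_\Gamma(P)+O(1)}$ arithmetic operations, where $N$ is proportional to the size of input plus output. For vertex enumeration an interior point must be given.

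The family $\Gamma$ may be empty, and then no auxiliary algorithm is needed. For $d$-polytopes with at most $d+\delta$ facets at each vertex we obtain the exponent $\sqrt{2\delta}+O(1)$, where the original method has an exponent linear in $\delta$. We also obtain polynomial algorithms for classes of unbounded degeneracy, such as the polytopes in which each edge leaves a bounded number of facets.

## 1 Introduction

*Facet enumeration* asks for the facets of the convex hull $P$ of finitely many points in $\mathbb{R}^d$. *Vertex enumeration* asks for the vertices of a polytope given by inequalities. We use the conventions of Bremner, Fukuda and Marzetta [6]: the dimension is part of the input, arithmetic operations have unit cost, and $P$ is full dimensional with the origin in its interior. An algorithm is *successively polynomial* if, in time polynomial in $i$ and the input size, it either produces $i$ outputs or finishes.

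Pivoting enumerates the vertices of simple polytopes in successively polynomial time [3]. Polynomial vertex enumeration algorithms are also known for some classes with special coordinates, such as network polytopes [14] and 0/1 polytopes [7]. A family of polytopes is *facet-hereditary* if every polytope obtained from a member by dropping facet inequalities is again a member. The main theorem of [6] says that for such a family, successively polynomial vertex enumeration implies successively polynomial facet enumeration. Its principal application is to simple polytopes. The authors ask whether the hereditary assumption can be removed.

Degeneracy is costly for this method. If up to $d+\delta$ facets meet at a vertex, it may visit $\binom{d+\delta}{\delta}$ bases there. Binomial coefficients of the same kind govern the homological algorithm of Joswig and Ziegler [12], and the recent certificates of Allamigeon, Id-Sahra and Strub [1] are built from the same bases. We know of no published bound in terms of $\delta$ with an exponent sublinear in $\delta$.

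In this paper we extend the theorem of [6] so that the input need not belong to the hereditary family. The exponent of the running time is the *width* of the input relative to the family (Theorem 1). Even relative to the empty family, the width is at most $1+\lceil\sqrt{2\delta}\,\rceil$, and it is bounded on several classes with unbounded $\delta$. We do not obtain a polynomial algorithm for all polytopes, nor a transfer theorem for arbitrary non-hereditary families.

The outer loop of our algorithm is that of [6]. The reduction of enumeration to a self-dual verification problem is discussed in [2, 12]. Recursing on *all* facets is a familiar idea; see Gritzmann and Klee [11] and the observation of Avis reported in [6]. Our main tool is a criterion under which it suffices to recurse on *one* facet or vertex figure (Lemma 6). It is analogous to the treatment of small edges in hypergraph dualization [4, 9], and we treat the two descriptions symmetrically, as Fredman and Khachiyan [10] do for that problem.

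### Notation

A *cone* is a pointed, full dimensional polyhedral cone $C$ in a real vector space $E$ of dimension $r\ge1$. Its *rays* are its extreme rays, represented by vectors. Its *facets* are represented by linear functionals nonnegative on $C$. Both are taken up to positive scaling, and together they are the *elements* of $C$. Passing to the dual cone $C^*$ exchanges rays and facets.

A functional $h$ *misses* a vector $v$ if $hv>0$. The *graph* of $C$ is the bipartite graph joining each facet to the rays it misses. The rays in a connected component of this graph generate a *component* of $C$. A cone is the direct sum of its components (see Lemma 3).

Let $r\ge2$. The *contraction* $C/v$ at a ray $v$ is the image of $C$ in $E/\mathbb{R}v$. The contraction $C/h$ at a facet $h$ is the cone $C\cap\ker h$. These operations are dual to each other. A *minor* is the result of a sequence of contractions. Every nonzero face, and in particular every component, is a minor. The cone of a polytope $P$ is the cone generated by $\{1\}\times P$. We use the following standard facts (see e.g. [15]).

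**Proposition 1**

(a) *The facets of $C/v$ are the facets of $C$ containing $v$, and every ray of $C/v$ is the image of a ray of $C$. The dual statement holds for $C/h$. Hence the graph of a minor is an induced subgraph of the graph of $C$.*

(b) *If $C$ is the cone of $P$, then $C^*$ is linearly isomorphic to the cone of the polar of $P$. For a vertex $v$, the cone $C/v$ is the tangent cone of $P$ at $v$. Its rays are the edges at $v$ and its facets are the facets through $v$.*

## 2 Primal–Dual Algorithms and Width

Let $\Gamma$ be a family of polytopes. We call $\Gamma$ *admissible* if it is facet-hereditary, is closed under projective equivalence, and has a vertex enumeration algorithm $\mathcal A$ that is successively polynomial on $\Gamma$ and correct on all polytopes. The empty family is admissible. We write $C\in\Gamma$ if the bounded cross-sections of $C$, which are all projectively equivalent, belong to $\Gamma$.

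We define by induction on the dimension when a cone $C$ *has width at most* $b$, for an integer $b\ge0$. Every one-dimensional cone does. In higher dimension we require one of the following.

* **(W0)** $C\in\Gamma$ or $C^*\in\Gamma$.
* **(W1)** $b\ge1$, and either all contractions at rays or all contractions at facets have width at most $b-1$.
* **(W2)** The graph of $C$ is disconnected, and every component has width at most $b$.
* **(W3)** The graph of $C$ is connected, some element has order at most $b$, and every contraction has width at most $b$.

Here the *order* of a ray $v$ is the largest $k$ for which there are facets $h_1,\dots,h_k$ missing $v$ and rays $u_1,\dots,u_k$ such that

$$h_i \text{ misses } u_j \iff i=j. \tag{1}$$

The order of a facet is defined dually.

The *width* $\omega_\Gamma(C)$ is the least such $b$. The width of a polytope is that of its cone, and we write $\omega$ for $\omega_\emptyset$. A straightforward induction shows that width at most $b$ implies width at most $b+1$, and that

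$$\omega_\Gamma(C)=\omega_\Gamma(C^*)\le\omega(C)\le r-1 .$$

**Theorem 1** *For every admissible family $\Gamma$ there is a deterministic algorithm with the following property. Given $n$ points whose convex hull is any $d$-polytope $P$, for every $i$ it outputs $i$ facets of $P$, or outputs all facets and stops, in time*

$$N^{\omega_\Gamma(P)+O(1)},\qquad N=4(d+1)(n+i),$$

*and space $N^{O(1)}$. The same bounds hold for enumerating the vertices of a polytope given by $n$ inequalities and an interior point. The implied constants depend only on $\mathcal A$, and the width need not be known.*

For admissible families, the theorem of [6] is the case $P\in\Gamma$, in which the width is zero. Taking $\Gamma=\emptyset$ and using the bounds of Sections 3–5 gives the following.

**Corollary 1** *Facet enumeration, and vertex enumeration given an interior point, can be carried out in time*

(a) *$N^{k+O(1)}$, if for every edge and each of its endpoints at most $k$ facets contain the endpoint but not the edge;*

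(b) *$N^{\sqrt{2\delta}+O(1)}$, if every vertex lies on at most $d+\delta$ facets or on at most $d+\delta$ edges;*

(c) *$N^{t+O(1)}$, if $P$ is built from simple and simplicial polytopes by $t$ nested levels of products and free sums, each with any number of operands.*

*The same bounds hold if the polar of $P$ satisfies the hypothesis.*

To prove Theorem 1 we work with partial descriptions. A *pair* $(V,H)$ consists of finite spanning sets $V\subset E$ and $H\subset E^*$ with $hv\ge0$ for all $h\in H$ and $v\in V$. Thus $\operatorname{cone}V$ is contained in

$$\mathcal C(H)=\{\,x\mid hx\ge0\text{ for all }h\in H\,\},$$

and both are cones in our sense. The pair is *complete* if they are equal. A *witness* consists of a vector $x\in\mathcal C(H)$ and a functional $g$ nonnegative on $V$ with $gx<0$. By Farkas' lemma, a witness exists exactly when the pair is incomplete. These notions are symmetric in $V$ and $H$, so every statement about pairs has a dual.

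We will construct a procedure Verify$(V,H,b)$ that returns a witness, *complete*, or *undecided*. Algorithm 1 uses it as follows, where $V$ consists of the vectors $(1,p)$ for the input points $p$.

**Algorithm 1** Facets$(V)$

```
H ← d+1 linearly independent facets of cone V;  output H
loop
    run Verify(V, H, b) for b = 0, 1, ... until it is not undecided
    if the answer is complete then stop
    from the witness, compute a facet h ∉ H;  output h
    H ← H ∪ { h }
endloop
```

Section 2.1 shows how to produce witnesses. Section 2.2 reduces a pair to smaller pairs. Section 2.3 describes Verify and completes the proof.

### 2.1 Finding Witnesses without Linear Programming

We start with the conical form of the Carathéodory oracle of [6], which is credited there to Edmonds and Klee. For $x\in\mathcal C(H)$ let

$$L(x)=\{\,z\mid hz=0\text{ for all }h\in H\text{ with }hx=0\,\}.$$

A nonzero $x$ is a ray of $\mathcal C(H)$ if and only if $\dim L(x)=1$.

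**Lemma 1 (Decompose)** *Given a spanning set $H\subset E^*$ and $x\in\mathcal C(H)$, we can write $x$ as a sum of at most $r$ rays of $\mathcal C(H)$ in polynomial time.*

*Proof.* Let $x\ne0$ and put $w=x$. While $\dim L(w)>1$, choose $z\in L(w)$ not parallel to $w$, with its sign such that $hz>0$ for some $h\in H$. Replace $w$ by $w-\theta z$ for the largest feasible $\theta$. This keeps $w$ nonzero and makes $L(w)$ strictly smaller. We end with a ray $w\in L(x)$. Subtracting the largest feasible multiple of $w$ from $x$ makes $L(x)$ strictly smaller, and we repeat until $x=0$. □

**Lemma 2 (Test)** *Given a pair $(V,H)$ and $x\in\mathcal C(H)$, in polynomial time we can either find a witness or write $x$ as a nonnegative combination of members of $V$ that are rays of $\mathcal C(H)$.*

*Proof.* Apply Lemma 1. Suppose some resulting ray $w$ is not a positive multiple of a member of $V$. Let $c$ be the sum of all $h\in H$ with $hw=0$. If $v\in V$ and $cv=0$, then $v\in L(w)=\mathbb{R}w$, which forces $v=0$. Choose $h_0\in H$ with $h_0w>0$. For $M=\max_{v\neq0} h_0v/cv$, the functional $g=Mc-h_0$ is nonnegative on $V$, and $gw<0$. □

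Call a pair *proper* if $V$ consists of distinct rays of $\mathcal C(H)$ and $H$ consists of distinct facets of $\operatorname{cone}V$ (compare [12]). In a proper pair, $V$ is exactly the set of rays of $\operatorname{cone}V$.

To *clean* a pair, apply Test to every $v\in V$. If no witness appears, keep only one representative of each ray of $\mathcal C(H)$ occurring in $V$. Then do the dual for $H$. This changes neither $\operatorname{cone}V$ nor $\mathcal C(H)$. So cleaning yields, in polynomial time, a witness or an equivalent proper pair.

### 2.2 Reducing to Smaller Pairs

Throughout this subsection $(V,H)$ is proper, $r\ge2$, and $D=\operatorname{cone}V$. A facet of $D$ is *absent* if it is not in $H$. The pair is complete if and only if no facet is absent. We define the graph of the pair, and the orders of its elements, as for a cone but using only $V$ and $H$.

**Lemma 3 (Split)** *Let $(V_i,H_i)$ be the connected components of the graph of the pair, and let $E_i=\operatorname{span}V_i$. Then $E=\bigoplus E_i$, each $(V_i,H_i)$ is a pair in $E_i$, and the cones $\operatorname{cone}V_i$ are the components of $D$. If all $(V_i,H_i)$ are complete, so is $(V,H)$. A witness for one of them yields a witness for $(V,H)$.*

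*Proof.* The functionals in $H_i$ vanish on $E_j$ for $j\ne i$. Since $H$ spans $E^*$, a vector of $E_i$ on which $H_i$ vanishes is zero. Hence $H_i$ spans $E_i^*$ and the sum of the $E_i$ is direct. It follows that $D=\bigoplus\operatorname{cone}V_i$ and $\mathcal C(H)=\bigoplus\mathcal C(H_i)$.

A facet of a direct sum misses rays of only one summand, and each $V_i$ is already connected through $H_i$. So the summands are the components of $D$. A witness $(x,g)$ in $E_i$ is lifted by extending $g$ by zero on the other summands. □

For $v\in V$, the *contraction* $(V,H)/v$ consists of the image of $V$ in $E/\mathbb{R}v$ and the set $H_v=\{h\in H\mid hv=0\}$. Because $v$ is a ray of $\mathcal C(H)$, the set $H_v$ has rank $r-1$, so this is again a pair. Dually, for $h\in H$, the pair $(V,H)/h$ consists of $V\cap\ker h$ and the restrictions of $H$ to $\ker h$. In both cases the vectors of $(V,H)/e$ generate $D/e$.

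**Lemma 4 (Branch)** *A witness for $(V,H)/v$ yields a witness for $(V,H)$. If $(V,H)/v$ is complete, then every absent facet misses $v$. In particular, if $(V,H)/v$ is complete for all $v\in V$, then $(V,H)$ is complete.*

*Proof.* Given a witness $(\bar x,g)$ for the contraction, take a preimage $x$ of $\bar x$. For large $\theta$ we have $x+\theta v\in\mathcal C(H)$ and $g(x+\theta v)=gx<0$.

Now let the contraction be complete, and let $g$ be a facet of $D$ with $gv=0$. By Farkas' lemma $g\in\operatorname{cone}H_v$. As $g$ is a ray of $D^*$, it belongs to $H$. The last assertion follows because every facet contains a ray when $r\ge2$. □

To avoid examining every contraction we use local tests. For a nonempty $R\subseteq V$ let $y_R=\sum_{u\in R}u$. To *probe* $R$, take a basis of $L(y_R)$. For each basis vector $z$, choose $\varepsilon>0$ with $y_R\pm\varepsilon z\in\mathcal C(H)$ and apply Test to both points. The probe *passes* if no witness is found. Subsets of $H$ are probed dually.

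**Lemma 5 (Probe)** *If the probe of $R$ passes, then every functional $g$ that is nonnegative on $V$ and zero on $R$ is zero on $L(y_R)$.*

*Proof.* The points $y_R\pm\varepsilon z$ lie in $\operatorname{cone}V$, and $gy_R=0$. Hence $\pm gz\ge0$ for every basis vector $z$. □

**Lemma 6 (One Contraction Suffices)** *Suppose all probes of size at most $b$ pass, and let $e\in V\cup H$ have order at most $b$ in the pair. If $(V,H)/e$ is complete, then $(V,H)$ is complete.*

*Proof.* By symmetry we may take $e=v\in V$. Suppose $g$ is an absent facet, and let $Y=V\cap\ker g$. Since $Y$ spans $\ker g$ and $g\notin H$, every $h\in H$ misses a member of $Y$.

Choose an inclusion-minimal $R\subseteq Y$ such that every $h\in H$ missing $v$ misses a member of $R$. By minimality, for each $u\in R$ there is an $h_u\in H$ that misses $v$ and $u$ but no other member of $R$. These satisfy (1), so $|R|\le b$.

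By the choice of $R$, every $h\in H$ vanishing on $y_R$ vanishes on $v$. Thus $v\in L(y_R)$, and Lemma 5 gives $gv=0$. This contradicts Lemma 4. □

The element of small order promised by (W3) might be a facet that we have not yet found. The probes deal with this case too.

**Lemma 7** *Suppose all probes of size at most $b$ pass. If $D$ has an element of order at most $b$, then so does the pair.*

*Proof.* A member of $V\cup H$ has no larger order in the pair than in $D$. It therefore suffices to show that no absent facet $g$ has order at most $b$ in $D$.

Suppose one does. Since $g\notin\operatorname{cone}H$, there is a ray $w$ of $\mathcal C(H)$ with $gw<0$. No member of $V$ is a multiple of $w$, and $L(w)=\mathbb{R}w$. So every $v\in V$ is missed by some $h\in H$ with $hw=0$.

Choose an inclusion-minimal set $S$ of such functionals so that every ray missed by $g$ is missed by a member of $S$. For each $h\in S$, minimality gives a ray missed by $g$ and $h$ but by no other member of $S$. Hence $|S|\le b$.

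The dual of Lemma 5 says the following: if $x\in\mathcal C(H)$ is annihilated by $S$, and a functional $f$ vanishes on every $v\in V$ annihilated by $S$, then $fx=0$. Taking $x=w$ and $f=g$ gives $gw=0$, a contradiction. □

### 2.3 The Verification Procedure

It remains to say how $\mathcal A$ is used. Let $(V,H)$ be proper with $r\ge 2$. The section of $\mathcal C(H)$ by the hyperplane $\sum_{h\in H}hx=1$ is a polytope, and a multiple of $\sum_{v\in V}v$ is an interior point of it.

To *consult* $\mathcal A$, run it on this polytope for the polynomial number of steps in which, on a member of $\Gamma$, it would produce $|V|+1$ vertices or finish. A vertex not represented in $V$ gives a witness by Lemma 2. If $\mathcal A$ finishes without producing such a vertex, the pair is complete. Otherwise we learn nothing. We then do the same with $V$ and $H$ exchanged. For $\Gamma=\emptyset$ this step is omitted.

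In Algorithm 2, a witness found at any point is lifted by Lemmas 3 and 4 and returned at once.

**Algorithm 2** Verify$(V,H,b)$

```
1. clean the pair;  if r = 1 return complete
2. consult A;  if it proves completeness return complete
3. if b ≥ 1 then
       call Verify((V,H)/e, b−1) for every e ∈ V ∪ H
       if the answer is complete for all e ∈ V, or for all e ∈ H,
           then return complete
4. if the graph of the pair is disconnected then
       call Verify(V_i, H_i, b) for every component
       return complete if all answers are complete, else undecided
5. probe all nonempty subsets of V and of H of size at most b
   if some e has order at most b in the pair then
       choose one such e and return Verify((V,H)/e, b)
6. return undecided
```

**Lemma 8** *Every answer of* Verify *other than* undecided *is correct. If $\omega_\Gamma(\operatorname{cone}V)\le b$, the answer is not* undecided.

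*Proof.* The first assertion follows by induction on $r$ from the correctness of $\mathcal A$ and Lemmas 3, 4 and 6, together with their duals.

For the second we again use induction on $r$. Suppose $r\ge2$ and no witness is found. Consider which condition $D=\operatorname{cone}V$ satisfies.

(W0) Suppose $D\in\Gamma$. The section of $\mathcal C(H)$ in Step 2 arises from the section of $D$ by the same hyperplane by dropping facet inequalities, so it belongs to $\Gamma$. Since no witness is found, $\mathcal A$ produces at most $|V|$ vertices and therefore finishes. If $D^*\in\Gamma$, the same argument applies to the exchanged run, whose input is a section of $D^*$.

(W1) The members of $V$ are rays of $D$ and the members of $H$ are facets of $D$. By induction, the calls in Step 3 return *complete* for all $e\in V$ or for all $e\in H$.

(W2) By Lemma 3 the pair is disconnected, and its components generate the components of $D$. If Step 4 is reached, all its calls return *complete* by induction.

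(W3) By Lemma 3 the pair is connected. If Step 5 is reached, Lemma 7 provides an element $e$. Whichever $e$ is chosen, $D/e$ has width at most $b$, so the call returns *complete* by induction. □

**Lemma 9** *Let $q=|V|+|H|$. Then* Verify$(V,H,b)$ *takes time $(b+1)(2rq)^b(rq)^{O(1)}$ and space $(rq)^{O(1)}$.*

*Proof.* One call performs at most $q^b$ probes. To find the elements of order at most $b$, it suffices to examine all subsets of size $b+1$. So, apart from recursion, a call takes time at most $q^b\pi$, where $\pi$ is a fixed polynomial in $q$ and $r$.

Consider a call together with its descendants through Steps 4 and 5 only. Each of these lowers the dimension by one, splits it into at least two positive parts, or has no such child. By induction on $r$ there are at most $2r-1$ of them. Each makes at most $q$ calls with parameter $b-1$, and neither $q$ nor $r$ ever increases. The running time therefore satisfies

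$$T(0)\le 2r\pi,\qquad T(b)\le 2r\bigl(q^b\pi+q\,T(b-1)\bigr).$$

This gives $T(b)\le 2r\pi(b+1)(2rq)^b$. The recursion has depth at most $r$, and subsets can be generated one at a time, which gives the space bound. □

*Proof of Theorem 1.* Let $D$ be the cone of $P$, with coordinates $x_0,\dots,x_d$. Lemma 1, with $V$ in the role of $H$, writes any functional nonnegative on $V$ as a sum of facets of $D$.

To initialize Algorithm 1, apply this to $x_0$ and to $x_0+\varepsilon x_j$ for $j=1,\dots,d$, with $\varepsilon>0$ small. The resulting facets span $E^*$, and we keep $d+1$ independent ones. Given a witness $(x,g)$, apply it to $g$. One of the resulting facets is negative on $x$ and so is not in $H$.

By Lemma 8, every round ends with some $b\le\omega_\Gamma(P)\le d$, and either outputs a new facet or correctly stops. Until $i$ facets have been output we have $q\le n+\max(i,d+1)\le2(n+i)$, so $2rq\le N$. Lemma 9 gives the stated bounds. Vertex enumeration is facet enumeration for the polar polytope, which has the same width. □

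## 3 The Case of Bounded Order

From now on $\Gamma=\emptyset$. In a simple polytope, moving from a vertex along an edge leaves exactly one facet. We first relax this property, without restricting the number of facets at a vertex.

**Lemma 10** *If every ray of a cone $C$ has order at most $k$, then $\omega(C)\le k$.*

*Proof.* By Proposition 1(a), the hypothesis passes to all minors, including components. Apply induction on the dimension, using (W2) if $C$ is disconnected and (W3) otherwise. □

**Theorem 2** *Suppose that for every edge $e$ of $P$ and each endpoint $v$ of $e$, the normals of the facets containing $v$ but not $e$ span a space of dimension at most $k$. Then $\omega(P)\le k+1$.*

*Proof.* In the tangent cone at $v$, these are the facets missing the ray $e$. Functionals satisfying (1) are linearly independent, so $e$ has order at most $k$. By Lemma 10 every tangent cone has width at most $k$, and (W1) applies. □

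This proves Corollary 1(a). The following example shows that the class contains highly degenerate polytopes. Take a connected simple cubic graph on $p$ nodes. Let $C$ be the cone of nonnegative solutions of

$$x_e+x'_e=c_i+c_j\qquad\text{for every edge } e=ij .$$

It has dimension $5p/2$. It is generated by the $8p$ vectors that have a one in a single coordinate $c_i$, a one in either $x_e$ or $x'_e$ for each edge $e$ at $i$, and zeros elsewhere. To see this, divide the contribution of each $c_i$ to an incident edge $e$ in the ratio $x_e:x'_e$.

The supports of these vectors are distinct sets of size four, so all of them are rays. The $4p$ coordinates miss distinct sets of eight rays, so all of them are facets. A section of $C$ is thus a polytope of dimension $d=5p/2-1$, with $d+3p/2-3$ facets at every vertex and $8p-8$ vertices on every facet. Its degeneracy and that of its polar grow linearly with $d$. Nevertheless only four facets miss each vertex, so Theorem 2 applies with $k=4$.

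## 4 The Case of Bounded Degeneracy

The *excess* of an $r$-dimensional cone is its number of facets minus $r$. If $s$ facets miss the ray $v$, contraction at $v$ lowers the excess by $s-1$. This count is also used by Padrol [13] in a different context. Here it gives a trade-off: a ray with small $s$ has small order, while a ray with large $s$ removes much of the excess.

**Lemma 11** *If a cone $C$ has excess $\delta\le b(b+1)/2$, then $\omega(C)\le b$.*

*Proof.* We use induction on the dimension, for all $b$ at once. Dimension one is trivial. If $C$ is disconnected, the excesses of its components are nonnegative and sum to $\delta$, so (W2) applies.

Let $C$ be connected with $r\ge2$. A cone of excess zero is simplicial and hence disconnected, so $b\ge1$. Every contraction loses one dimension and at least one facet. It therefore has excess at most $\delta$, and width at most $b$ by induction.

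If some ray is missed by at most $b$ facets, it has order at most $b$, and (W3) applies. Otherwise every ray $v$ is missed by at least $b+1$ facets. Then $C/v$ has excess at most

$$\delta-b\le (b-1)b/2 .$$

By induction it has width at most $b-1$, and (W1) applies. □

**Theorem 3** *If every vertex of a $d$-polytope $P$ lies on at most $d+\delta$ facets or on at most $d+\delta$ edges, then $\omega(P)\le1+\lceil\sqrt{2\delta}\,\rceil$.*

*Proof.* At each vertex, the tangent cone or its dual has excess at most $\delta$. Width is self-dual, so Lemma 11 bounds the width of each tangent cone by $\lceil\sqrt{2\delta}\,\rceil$. Now apply (W1). □

This proves Corollary 1(b). By contrast, the exponent of lexicographic pivoting really is linear in $\delta$. Let $T_s$ be an $s$-simplex with $s\ge\delta$, and let $P$ be a pyramid over the join of $\delta$ copies of $T_s\times T_s$. Then $P$ has $d+1+\delta$ facets, and both of its descriptions have size $s^{O(1)}$.

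The normal cone at the apex is a direct sum of $\delta$ cones. Each is generated by a circuit with $s+1$ elements on either side, so each of its two triangulations has $s+1$ maximal cells. A triangulation of a direct sum is the join of triangulations of its summands [8]. Lexicographic perturbation therefore produces $(s+1)^\delta=N^{\Omega(\delta)}$ bases at the apex.

## 5 Products and Sums

Products and free sums are the standard source of difficult inputs for convex hull algorithms [2, 5]. They have little effect on width.

**Lemma 12** *No minor of a cone $C$ has width greater than $\omega(C)$. The width of a direct sum is the largest width of its summands.*

*Proof.* We prove the first assertion by induction on the dimension. Let $\omega(C)\le b$. It suffices to bound the width of a single contraction $C/e$. Under (W3) there is nothing to prove.

Under (W1), assume by duality that all contractions at rays have width at most $b-1$. We need only consider a facet $F$ of dimension at least two. For each ray $v$ of $F$, the cone $F/v$ is a facet of $C/v$, and so has width at most $b-1$ by induction. Thus $F$ satisfies (W1).

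Under (W2), every component of $C/e$ is a minor of a component of $C$, and so has width at most $b$ by induction. Hence so does $C/e$.

For the second assertion, each summand is a minor of the sum, and each component of the sum is a minor of a summand. Apply the first assertion and (W2). □

**Theorem 4** *Let $P_1,\dots,P_s$ be polytopes of positive dimension and width at most $b$. Their join has width at most $b$. Their product and their free sum have width at most $b+1$.*

*Proof.* The cone of the join is the direct sum of the cones of the $P_j$. Each tangent cone of the product is a direct sum of tangent cones of the $P_j$. It has width at most $b$ by Lemma 12, and (W1) applies. The free sum is the polar of the product of the polars. □

Simple and simplicial polytopes have width at most one, by Theorem 3 with $\delta=0$ and duality. Corollary 1(c) follows. In particular, products of cyclic polytopes have width at most two; these have superpolynomial primal and dual triangulations [2] and serve as hard instances in [6]. Products of free sums of cubes or polygons have width at most three. Algorithm 1 is polynomial on all of these without being told how they were constructed.

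## 6 Conclusions

The primal–dual method extends from an admissible hereditary family to all polytopes of bounded width relative to it. With the empty family, the resulting algorithm uses no perturbation and no linear programming. It lowers the exponent for degeneracy $\delta$ from linear in $\delta$ to $\sqrt{2\delta}+O(1)$. We have not implemented it, and for simple polytopes the pivoting algorithms of [3, 6] remain preferable.

We do not know whether degeneracy $\delta$ can be handled in time $f(\delta)N^{O(1)}$ for some function $f$.
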